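\documentclass[preprint]{elsarticle}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{\bf Remark}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\begin{frontmatter}
\title{A short proof of the ISE bound for threshold estimation of the survival probability in a perturbed risk process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A compound Poisson risk process perturbed by diffusion is sampled on a grid in $[0,T_n]$. Cai, Guo and You estimate its survival probability by thresholding and regularized Laplace inversion, and their main theorem bounds the integrated squared error by $O_P((\log T_n)^{-1})$. We give a short proof that needs neither a central limit theorem nor a bound on the norm of the inversion operator. The error of the estimated transform is itself the Laplace transform of a small function, and the regularized inversion returns an orthogonal projection of that function. The same argument gives the better rate $O_P((\log T_n)^{-2})$ for the same estimator, under fewer assumptions.
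\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider an insurer whose reserve at time $t$ is
\begin{equation}\label{model}
X_t=x+ct+\sigma W_t-\sum_{j=1}^{N_t}\gamma_j .
\end{equation}
Here $c>0$ and $\sigma>0$ are constants, $W$ is a standard Brownian motion, $N$ is a Poisson process of intensity $\lambda$, and the claims $\gamma_j>0$ are i.i.d.\ with distribution $F$ and mean $\mu$. The three sources of randomness are independent. The premium rate $c$ is known, while $\sigma$, $\lambda$ and $F$ are not. The problem is to estimate the survival probability $\Phi(x)=P(X_t>0\text{ for all }t>0)$ from the values of $X$ at the times $ih_n$, $0\le i\le n$. We write $T_n=nh_n$.

The model goes back to Gerber \cite{Gerber}, and the Laplace transform of $\Phi$ is explicit \cite{DG,HPSV}. Mnatsakanov et al.\ \cite{MRR} and Shimizu \cite{S12} estimate transforms of this kind from observed claims, and then apply the regularized inversion $L_m^{-1}$ of Chauveau et al.\ \cite{CRR}. Cai, Guo and You \cite{CGY} (see also \cite{YG}) treat unobserved claims by the threshold method of \cite{Mancini,SY}. Their main result, \cite[Theorem 4.3]{CGY}, says that the integrated squared error (ISE) on bounded intervals is $O_P((\log T_n)^{-1})$. Their proof takes root-$T_n$ rates from central limit theorems for the threshold estimators \cite{S09a,S09b}. It multiplies these rates by the norm of $L_m^{-1}$, which grows with $m$, and balances the product against a bias estimate quoted from \cite{CRR}.

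Our proof rests on the observation that the inversion does not amplify the statistical error at all. The error of the estimated transform is a small multiple of $1/|s|$ on a complex half-plane, so it is the Laplace transform $Lf_n$ of a function $f_n$ that is small in $L^2$. Since $L_m^{-1}L$ is an orthogonal projection, this error contributes at most $\|f_n\|$, whatever $m$ is. Crude rates for the threshold estimators are therefore enough, and these follow from means and variances. Apart from the formula for $L\Phi$ on which the estimator is built, we quote only textbook facts.

Several ingredients are known. The spectral description of $L_m^{-1}$ in Lemma \ref{proj} is the idea behind its construction in \cite{CRR}; we prove what we need of it. The pathwise separation of jumps from Brownian increments is due to Mancini \cite{Mancini}. Viewing the ruin probability as a stable functional of the claim distribution is the approach of Pitts \cite{Pitts}. Closest to our argument, den Boer and Mandjes \cite[Remark 1]{BM} point out that a factor $1/|s|$ on a vertical line removes the ill-posedness of Laplace inversion. They obtain a polynomial rate by using a different estimator, as do the Fourier methods of \cite{ZY,SZ}. What we add is that such a bound, combined with the projection property, also controls the regularized estimator, which uses the transform only on the real axis.

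Section \ref{pre} fixes the notation, the assumptions and the estimators. Section \ref{prop} bounds the errors of the threshold estimators. Section \ref{ise} states and proves the theorem.

\section{Preliminaries}\label{pre}

\subsection{Notation and assumptions}\label{not}

\begin{itemize}
\item $Lf(s)=\int_0^\infty e^{-su}f(u)\,du$, $\ l_F(s)=Ee^{-s\gamma_1}$, $\ \bar F=1-F$ and $\rho=\lambda\mu/c$.
\item $\|\cdot\|_B$ and $\|\cdot\|$ are the norms of $L^2(0,B)$ and $L^2(0,\infty)$.
\item $\Delta_iY=Y_{ih_n}-Y_{(i-1)h_n}$ for a process $Y$.
\item The threshold is $\vartheta_n=\ell h_n^{\omega}$, with fixed $\ell>0$ and $\omega\in(0,\frac12)$.
\item The truncation level $\kappa_n\in[1,\infty]$ tends to infinity, and $\theta>0$ is a fixed damping parameter.
\end{itemize}

Two assumptions are in force throughout.

\medskip
$\mathbf{H1}.$ $T_n\to\infty$ and $nh_n^2\to0$.

\smallskip
$\mathbf{H2}.$ $E\gamma_1^2<\infty$, $\ \rho<1$, and $0\le\Phi'\le K$ for a constant $K$.

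\medskip
\noindent The statistical error will be measured by
\[
r_n=T_n^{-1/2}+\vartheta_n+\tau_n,\qquad\text{where}\quad
\tau_n=E\big[\gamma_1I_{\{\gamma_1>\kappa_n-\vartheta_n\}}\big].
\]
Clearly $r_n\to0$.

The hypotheses of \cite[Theorem 4.3]{CGY} include H2, $T_n\to\infty$ and $nh_n^{1+\beta}\to0$ for some $\beta\in(0,1)$, so they imply H1 and H2. That paper also has two standing assumptions, called A and B. Assumption A keeps the claims bounded and bounded away from zero; in particular, it gives $\tau_n=0$ for large $n$. We use neither the lower bound on the claims nor Assumption B.

\subsection{The threshold estimators}

Put $Z_i=|\Delta_iX|\,I_{\{|\Delta_iX|>\vartheta_n\}}$. The estimators of $\sigma^2$, $\rho$, $\lambda$ and $\lambda l_F$ in \cite{CGY} are
\begin{align*}
\widetilde\sigma_n^2&=\frac{\sum_{i=1}^n(\Delta_iX-ch_n)^2I_{\{Z_i=0\}}}{h_n\sum_{i=1}^nI_{\{Z_i=0\}}},
&\widetilde\rho_n^{\,*}&=\frac1{cT_n}\sum_{i=1}^nZ_iI_{\{Z_i\le\kappa_n\}},\\
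\widetilde\lambda_n&=\frac1{T_n}\sum_{i=1}^nI_{\{Z_i>0\}},
&\widetilde\lambda_n\widetilde l_n(s)&=\frac1{T_n}\sum_{i=1}^ne^{-sZ_i}I_{\{Z_i>0\}}.
\end{align*}
(In \cite{CGY} the truncation is also applied to $e^{-sx}$, on which it has no effect for $\kappa_n\ge1$.) The last two estimators will occur only in one combination. For complex $s$ with $\Re s>0$, let $e_s(x)=\int_0^xe^{-su}\,du=(1-e^{-sx})/s$ and
\begin{align*}
R(s)&=\frac{\lambda(1-l_F(s))}{cs}=\frac\lambda c\int_0^\infty e^{-su}\bar F(u)\,du,\\
\widetilde R_n(s)&=\frac{\widetilde\lambda_n(1-\widetilde l_n(s))}{cs}=\frac1{cT_n}\sum_{i=1}^ne_s(Z_i).
\end{align*}
Both functions are holomorphic in $\Re s>0$, and $|R(s)|\le\rho$.

\section{Properties of the Estimators}\label{prop}

\begin{lem}\label{stat}
As $n\to\infty$,
\[
\eta_n:=\Big|\frac{\widetilde\sigma_n^2}{\sigma^2}-1\Big|+|\widetilde\rho_n^{\,*}-\rho|+\sup_{\Re s\ge\theta}|\widetilde R_n(s)-R(s)|=O_P(r_n).
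\]
\end{lem}

\begin{proof}
We drop the index $n$ from $h,T,\vartheta,\kappa$, and take $n$ so large that $ch\le\vartheta/2$ and $n\le h^{-2}$. Let $\Omega_n$ be the event that $|ch+\sigma\Delta_iW|\le\vartheta$ and $\Delta_iN\le1$ for all $i\le n$. Since $\vartheta^2/h$ grows like a power of $1/h$,
\[
P(\Omega_n^c)\le 2n\,e^{-\vartheta^2/(8\sigma^2h)}+n\lambda^2h^2\to0 .
\]
So we may work on $\Omega_n$. There $Z_i=0$ if the $i$th sampling interval contains no claim. If it contains the claim $\gamma_j$, then
\begin{equation}\label{match}
\gamma_j-2\vartheta\le Z_i\le\gamma_j+\vartheta .
\end{equation}
There are $N_T$ intervals of the second kind, and $EN_T=\lambda T$.

\emph{First term.} The $i$th summand in the numerator of $\widetilde\sigma_n^2$ equals $(\sigma\Delta_iW)^2$ except on these $N_T$ intervals, where both quantities lie in $[0,4\vartheta^2]$. Also, $T^{-1}\sum_i(\Delta_iW)^2$ has mean $1$ and variance $2/n$. The denominator lies between $T-hN_T$ and $T$. Hence $\widetilde\sigma_n^2-\sigma^2=O_P(\vartheta^2+n^{-1/2}+h)=O_P(r_n)$.

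\emph{Second term.} By \eqref{match},
\[
\Big|c\widetilde\rho_n^{\,*}-\frac1T\sum_{j\le N_T}\gamma_j\Big|\le\frac1T\sum_{j\le N_T}\big(2\vartheta+\gamma_jI_{\{\gamma_j>\kappa-\vartheta\}}\big).
\]
The right side has mean $\lambda(2\vartheta+\tau_n)$, and $T^{-1}\sum_{j\le N_T}\gamma_j$ has mean $c\rho$ and variance $\lambda E\gamma_1^2/T$. Hence $\widetilde\rho_n^{\,*}-\rho=O_P(r_n)$.

\emph{Third term.} Let $N_T(u)$ count the claims up to time $T$ that exceed $u$. It is Poisson with mean $\lambda T\bar F(u)$, and $\sum_{j\le N_T}e_s(\gamma_j)=\int_0^\infty e^{-su}N_T(u)\,du$. The function $e_s$ is $1$-Lipschitz and vanishes at $0$, so \eqref{match} gives
\[
c\sup_{\Re s\ge\theta}|\widetilde R_n(s)-R(s)|\le\frac{2\vartheta N_T}{T}+\int_0^\infty e^{-\theta u}\Big|\frac{N_T(u)}T-\lambda\bar F(u)\Big|\,du .
\]
The right side has mean at most $2\lambda\vartheta+\theta^{-1}\sqrt{\lambda/T}=O(r_n)$.
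\end{proof}

\section{Integrated Squared Error of the Estimator}\label{ise}

\subsection{Consistency in the ISE sense}

The transform of $\Phi$ is given by the classical formula (see \cite{DG} or \cite[(3.1)]{HPSV})
\begin{equation}\label{PK}
L\Phi(s)=\frac{1-\rho}{sA(s)}\quad(s>0),\qquad A(s)=1+\frac{\sigma^2}{2c}s-R(s).
\end{equation}
Substituting the threshold estimators gives
\[
\widetilde L_n(s)=\frac{1-\widetilde\rho_n^{\,*}}{s\widetilde A_n(s)},\qquad
\widetilde A_n(s)=1+\frac{\widetilde\sigma_n^2}{2c}s-\widetilde R_n(s).
\]

\begin{defn}[\cite{CRR}]
For $m>1$ put $a_m=\pi^{-1}\cosh^{-1}(\pi m)$ and $\Psi_m(y)=\int_0^{a_m}\cosh(\pi\xi)\cos(\xi\log y)\,d\xi$. The regularized Laplace inverse of $g$ is
\begin{equation}\label{inv}
L_m^{-1}g(t)=\frac1{\pi^2}\int_0^\infty\Psi_m(y)\,y^{-1/2}\Big(\int_0^\infty e^{-tvy}g(v)\,dv\Big)dy,\qquad t>0.
\end{equation}
\end{defn}

The estimator of \cite{CGY} is
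\[
\widetilde\Phi_{m}(x)=e^{\theta x}\,L_m^{-1}\big[\widetilde L_n(\cdot+\theta)\big](x).
\]
The proof below shows that it is well defined with probability tending to one. Its value on the remaining event plays no role.

\begin{thm}\label{main}
Assume H1 and H2. For every $B>0$ and every sequence $m(n)\to\infty$,
\begin{equation}\label{general}
\|\widetilde\Phi_{m(n)}-\Phi\|_B=O_P\Big(r_n+\frac1{\log m(n)}\Big).
\end{equation}
In particular, let $m(n)=\sqrt{T_n/\log T_n}$. If the claims are bounded, as in \cite{CGY}, or more generally if $\tau_n=O(1/\log T_n)$, then
\begin{equation}\label{rate}
\|\widetilde\Phi_{m(n)}-\Phi\|_B^2=O_P\big((\log T_n)^{-2}\big).
\end{equation}
\end{thm}

By the comparison of hypotheses in Section \ref{not}, \eqref{rate} contains \cite[Theorem 4.3]{CGY}.

\subsection{The proof of Theorem \ref{main}}

We first identify what $L_m^{-1}$ does to a Laplace transform.

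\begin{lem}\label{proj}
The operator $P_m=L_m^{-1}L$ is an orthogonal projection on $L^2(0,\infty)$. If $f\in L^2(0,\infty)$ is locally Lipschitz, then
\[
\|P_mf-f\|\le a_m^{-1}\,\big\|\tfrac12f+xf'\big\| .
\]
\end{lem}

\begin{proof}
The map $Uf(u)=e^{u/2}f(e^u)$ is unitary from $L^2(0,\infty)$ onto $L^2(\mathbb R)$. By Fubini's theorem, $LLf(t)=\int_0^\infty f(x)(t+x)^{-1}dx$. In the logarithmic variable this reads $ULLf=k*Uf$, where $k(u)=(2\cosh(u/2))^{-1}$. The substitution $y=e^{-w}$ in \eqref{inv} then gives
\[
UP_mf=\psi*(k*Uf),\qquad
\psi(w)=\frac{\Psi_m(e^{-w})}{\pi^2}=\frac1{2\pi}\int_{-a_m}^{a_m}\frac{\cosh\pi\xi}{\pi}\,e^{i\xi w}\,d\xi .
\]
The convolutions exist because $k\in L^1$ and $\psi\in L^2$. The Fourier transform of $k$ is the standard integral $\int e^{-i\xi u}k(u)\,du=\pi/\cosh\pi\xi$. Therefore
\[
\widehat{UP_mf}=I_{[-a_m,a_m]}\,\widehat{Uf},
\]
and $P_m$ is an orthogonal projection. Since $I_{\{|\xi|>a_m\}}\le|\xi|/a_m$, Plancherel's theorem gives $\|P_mf-f\|\le a_m^{-1}\|(Uf)'\|_{L^2(\mathbb R)}$. Finally, $(Uf)'=U(\frac12f+xf')$.
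\end{proof}

We also use the Paley--Wiener theorem \cite[Theorem 19.2]{Rudin}: \emph{if $G$ is holomorphic in $\Re s>0$ and $\frac1{2\pi}\int_{\mathbb R}|G(x+iy)|^2dy\le M^2$ for all $x>0$, then $G=Lf$ for some $f\in L^2(0,\infty)$ with $\|f\|\le M$.}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{stat} we may work on the event $\{\eta_n\le(1-\rho)/2\}$. Let $b=\sigma^2/(2c)$ and $\Re s\ge\theta$. From $|1+bs|\ge\max(1,b|s|)$ and $|R(s)|\le\rho$ we get
\[
|A(s)|\ge(1-\rho)|1+bs|,\qquad |\widetilde A_n(s)-A(s)|\le\eta_n|1+bs| .
\]
Hence $|\widetilde A_n(s)|\ge(1-\rho)/2$, and
\[
\Big|\widetilde L_n(s)-\frac{1-\rho}{sA(s)}\Big|
=\frac1{|s\widetilde A_n(s)|}\,\Big|\rho-\widetilde\rho_n^{\,*}+(1-\rho)\frac{A(s)-\widetilde A_n(s)}{A(s)}\Big|
\le\frac{4\eta_n}{(1-\rho)|s|}.
\]
Apply the Paley--Wiener theorem to this difference, evaluated at $s+\theta$, using $\frac1{2\pi}\int_{\mathbb R}(\theta^2+y^2)^{-1}dy=1/(2\theta)$. With $\Phi_\theta(x)=e^{-\theta x}\Phi(x)$ and \eqref{PK}, we obtain a function $f_n$ such that
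\[
\widetilde L_n(s+\theta)=L(\Phi_\theta+f_n)(s)\quad(s>0),\qquad
\|f_n\|\le\frac{4\eta_n}{(1-\rho)\sqrt{2\theta}} .
\]
Thus $e^{-\theta x}\widetilde\Phi_m=P_m(\Phi_\theta+f_n)$, and Lemma \ref{proj} gives, for every $m>1$,
\[
e^{-\theta B}\|\widetilde\Phi_m-\Phi\|_B\le\|P_mf_n\|+\|P_m\Phi_\theta-\Phi_\theta\|
\le\|f_n\|+a_m^{-1}\big\|\tfrac12\Phi_\theta+x\Phi_\theta'\big\| .
\]
The last norm is finite, because $|\frac12\Phi_\theta+x\Phi_\theta'|\le(\frac12+(K+\theta)x)e^{-\theta x}$. Since $\eta_n=O_P(r_n)$ and $a_m\ge\pi^{-1}\log m$, this proves \eqref{general}.

For \eqref{rate}, note that H1 gives $h_n\le1/T_n$ for large $n$. So $\vartheta_n\le\ell T_n^{-\omega}$ and $r_n=O(1/\log T_n)$, while $\log m(n)\sim\frac12\log T_n$.
\end{proof}

The two remarks below are not needed for the proof.

\begin{remark}
No upper bound on $m(n)$ was used, so there is no trade-off between bias and variance in the choice of $m$. If $\log m(n)\ge1/r_n$, the ISE is $O_P(r_n^2)$. This concerns the exact integral \eqref{inv}; numerical errors in evaluating it can still be amplified.
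\end{remark}

\begin{remark}
For unbounded claims we have $\tau_n\le E\gamma_1^2/(\kappa_n-\vartheta_n)$. So \eqref{rate} holds for every $F$ with a second moment as soon as $\kappa_n\ge\log T_n$, and in particular without truncation.

Once Assumption A of \cite{CGY} is dropped, some such condition is necessary even for the rate $(\log T_n)^{-1}$, and Assumption B is no substitute. That assumption asks that $\sqrt{T_n}\,t(\kappa_n)\to0$, where $t(y)=E[\gamma_1I_{\{\gamma_1>y\}}]$, and that certain powers of $T_n$ and $\kappa_n$ be small compared with powers of $1/h_n$. Take $T_n=\log n$ and integer claims whose probabilities $p_j>0$ decrease so fast that $t(j)\le\exp(-p_j^{-3})$ for large $j$. Let $\kappa_n$ be the least $j\ge1$ with $t(j)\le1/T_n$. Then $\kappa_n\to\infty$, $\kappa_n=O(\log n)$, and B holds.

For large $j$, consider the last $n$ with $T_n\le1/t(j)$. It satisfies $p_j\ge(2\log T_n)^{-1/3}$ and $\kappa_n=j$. The truncation discards every interval that has a single claim, of size $j$, and $ch_n+\sigma\Delta_iW<0$. The number of these intervals is binomial, with mean asymptotic to $\lambda T_np_j/2\to\infty$. So, with probability tending to one, truncation multiplies the factor $1-\widetilde\rho_n^{\,*}$, and with it the whole estimator, by at least $1+\lambda p_j/(4c)$. The untruncated estimator satisfies \eqref{rate}. Hence the truncated one has an ISE of order at least $(\log T_n)^{-2/3}$ along this subsequence.
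\end{remark}

\end{document}
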